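# Deterministic Policy Improvement under Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient theory for randomized policies rests on one inequality: a surrogate built from the current $Q$-function predicts the change in return up to second order. For deterministic policies, such bounds have required regular dynamics. Analyses that avoid this requirement, including that of Zeroth-order Deterministic Policy Gradient (ZDPG), instead postulate that the return is smooth. We show that neither is needed. In every measurable Markov decision process with bounded rewards, the return inherits the Hölder–Zygmund regularity, of any order $\beta>1$, of the objective that the actor maximizes. This yields a deterministic policy gradient theorem and a trust-region bound for arbitrary dynamics. Both the regularity and the bound tolerate approximation error, so a smooth critic needs to be accurate only in value. The bound is sharp in the step length, horizon, mixing time and approximation error, including a logarithm at $\beta=2$. At $\beta=1$ the gradient formula itself is false. As an application, ZDPG converges at a rate independent of the number of parameters, even on chaotic systems with nowhere differentiable $Q$-functions.

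## 1 Introduction

Policy search methods in Reinforcement Learning (RL) improve a policy using data that the policy itself generated. Any update changes the states that will be visited, so a local improvement of the actions need not improve the return. For *randomized* policies, Kakade and Langford [2] and Schulman *et al.* [3] showed that this effect is of second order in the total variation distance between the policies. Their bound holds for all dynamics and is the basis of trust-region methods. It also has a version in which a mixing parameter replaces the horizon [4].

*Deterministic Policy Gradient (DPG)* methods [5, 6] cannot use this bound, because two different deterministic actions are at total variation distance one. Their theory has therefore restricted the environment. One line of work assumes regular transition densities [5, 10, 11], which excludes deterministic simulators. Another assumes Lipschitz or differentiable dynamics together with a stability or discount condition [7, 8, 9]. Without stability, value functions can be fractal [12]. Smoothing the Bellman equation [15] restores differentiability, but changes the objective.

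Vemula *et al.* [13], and Kumar *et al.* in their work on *ZDPG* [1], take a different route. They assume that the $Q$-function is smooth in the action, and Saglam and Kalogerias [14] use the same condition to control gradients computed from critic values. These analyses still import the gradient formula of [5]. The convergence theorems in [1, 13] also assume that the return $J$ has a Lipschitz gradient, and [1] remarks without proof that this follows for smooth policies. The difficulty is that action smoothness concerns a single deviation from a fixed policy, whereas a parameter update changes infinitely many decisions at once.

In this work, we prove that single deviations do control the return. We need regularity only of the *actor objective*, which is the state average of a frozen $Q$-function evaluated at the actions of a new policy. Our results are as follows.

- **Regularity and improvement.** If the actor objectives are smooth of order $\beta>1$ up to an error $\zeta$, then so is $J$, up to an error of order $\zeta/(1-\gamma)$. A deterministic counterpart of the bound of [2, 3] also holds (Theorem 1). The dynamics are only assumed measurable.
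- **Algorithms.** Smooth, value-accurate critics give policy improvement with no compatibility condition (Corollary 3). ZDPG converges with no assumption on $J$ and no differentiability of $Q$ (Theorem 2 and Proposition 1).
- **Sharpness.** Every entry of Table 1 is attained (Theorem 3). In particular, the remark in [1] is false, by exactly one logarithm.

**Table 1.** Worst-case behavior for a small step of length $h$, with $\zeta=0$. Here $H=1/(1-\gamma)$, and $\tau$ is a mixing time that can always be taken equal to $H$.

| Actor objective | Lipschitz | $1<\beta<2$ | $\beta=2$ | $\beta>2$ |
|---|---|---|---|---|
| Gradient formula | fails | holds | holds | holds |
| Surrogate error | $Hh$ | $H\tau^{\beta-1}h^\beta$ | $H\tau h^2\log\frac1{\tau h}$ | $H\tau h^2$ |

The analysis is related to Bernstein's theorem that separate Hölder regularity implies joint regularity [16, 17]. That theorem does not apply to the return as a function of the action sequence. For example, take three steps, constant policies, and terminal reward $\operatorname{sign}(a_0)\sin(a_1-a_2)$. Every $Q$-function is smooth in its action, although the reward is discontinuous in $a_0$. We instead combine classical approximation tools [18] with the performance difference identity to bound a smoothness constant by a *sublinear* function of itself.

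## 2 Deterministic Policies and the Actor Objective

Consider a Markov decision process (MDP) with a standard Borel state space $\mathcal S$, action space $\mathbb R^p$, transition kernel $P$, Borel reward $R$, discount $\gamma\in(0,1)$ and initial law $\rho^0$. Set $H=1/(1-\gamma)$. The policy $\pi_\theta(s)\in\mathbb R^p$ is jointly Borel in $\theta\in\mathbb R^d$ and $s$. Its closed-loop kernel, value function and state-action value function are $P_\theta$, $V^\theta$ and $Q^\theta$. Write

$$
J_\nu(\theta)=\mathbb E_{s\sim\nu}V^\theta(s),\qquad J=J_{\rho^0},\qquad \rho^\theta=\sum_{t\ge0}\gamma^t\rho^0P_\theta^t .
$$

Fix a family $\mathcal D$ of probability laws on $\mathcal S$ that contains $\rho^0$ and satisfies $\nu P_\theta\in\mathcal D$ for all $\nu\in\mathcal D$ and all $\theta$. The set of all laws is one choice. For $\nu\in\mathcal D$, the *actor objective* and the *surrogate* are

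$$
\ell_{\nu,\theta}(\vartheta)=\mathbb E_{s\sim\nu}\,Q^\theta(s,\pi_\vartheta(s)),\qquad
L_\theta(\vartheta)=\int\big[Q^\theta(s,\pi_\vartheta(s))-V^\theta(s)\big]\,d\rho^\theta(s).
$$

**Assumption 1 (Bounded Rewards).** There is $U_R<\infty$ with $|R|\le U_R$.

Thus $|Q^\theta|\le\mathcal Q:=HU_R$. Let $W>0$ bound the oscillation of every actor objective. The value $W=2\mathcal Q$ is always valid.

For a function $f$ and a vector $w$, let $\Delta_w^rf(x)=\sum_{k=0}^r(-1)^{r-k}\binom rk f(x+kw)$.

**Assumption 2 (Approximate Smoothness of the Actor Objective).** There are $\beta>1$, $G>0$ and $\zeta\ge0$ such that, with $r=\lfloor\beta\rfloor+1$,

$$
|\Delta_w^r\ell_{\nu,\theta}(\vartheta)|\le G\|w\|^\beta+\zeta
\qquad\text{for all }\nu\in\mathcal D\text{ and }\theta,\vartheta,w\in\mathbb R^d .
$$

For $\zeta=0$ this is the usual Hölder–Zygmund condition. The differences act on $\vartheta$ only. Nothing is assumed about how $Q^\theta$ varies with $\theta$ or with the state.

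If each actor objective is within $\zeta'$ of a function with $G'$-Lipschitz gradient, Assumption 2 holds with $(\beta,G,\zeta)=(2,2G',8\zeta')$. For smooth policies, this covers the action-smooth $Q$-functions of [1], and all $Q$-functions that action-smooth critics approximate uniformly. Averaging over states can also make $\ell_{\nu,\theta}$ smooth when $Q^\theta$ is discontinuous.

**Assumption 3 (Mixing Time).** There are $\tau\ge1$ and $c_t\ge0$, with $\sum_t\gamma^tc_t\le\tau$, such that the following holds. For all $\theta$, $t\ge0$ and $\nu,\nu'\in\mathcal D$,

$$
(\nu-\nu')P_\theta^t=c\,(\tilde\nu-\tilde\nu')\quad\text{for some }c\in[0,c_t]\text{ and }\tilde\nu,\tilde\nu'\in\mathcal D .
$$

**This is no restriction**, since $c_t=1$ and $\tau=H$ always work. It only allows better constants for systems that mix. When $\mathcal D$ contains all laws, $c_t$ may be taken to be the worst total variation contraction coefficient of $P_\theta^t$.

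Throughout, $C$ denotes a constant that depends only on $\beta$.

## 3 Regularity Transfer and Policy Improvement

We begin with the performance difference identity of [2], written with the states of the old policy and the $Q$-function of the new one.

**Lemma 1.** *Under Assumption 1, with $\nu_t=\nu P_\theta^t$,*

$$
J_\nu(\vartheta)-J_\nu(\theta)=\sum_{t\ge0}\gamma^t\big[\ell_{\nu_t,\vartheta}(\vartheta)-\ell_{\nu_t,\vartheta}(\theta)\big].
$$

The new parameter enters each summand in two ways: it selects the action, and it indexes the $Q$-function. Assumption 2 controls the first dependence, while the second is the one we wish to control. The next lemma treats them as separate variables $x$ and $y$.

**Lemma 2.** *Let $f:\mathbb R^2\to\mathbb R$ be Borel, with $|f|\le W$ and $f(0,\cdot)=0$. Let $h>0$, $0<A\le B$ and $\lambda_0\ge\max\{Bh,\zeta^{1/\beta}\}$. Suppose that, everywhere and for all $t\in\mathbb R$,*

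$$
|\Delta_{(t,0)}^rf|\le|At|^\beta+\zeta,\qquad |\Delta_{(0,t)}^rf|\le|Bt|^\beta+\lambda_0^\beta .
$$

*Put $g(y)=f(y,y)$ and $\lambda_j=2^j\lambda_0$. Then*

$$
|\Delta_h^rg(0)|\le C\big(\zeta+Ah\lambda_0^{\beta-1}\big),\tag{1}
$$

$$
|f(h,h)-f(h,0)|\le C\big(\zeta+Ah\lambda_0^{\beta-1}\big)+CABh^2\sum_{j\ge0}\frac{\min\{\lambda_j^\beta,W\}}{\lambda_j^2}.\tag{2}
$$

At scale $h$, the hypothesis in $y$ has size $\lambda_0^\beta$, whereas (1) involves only $\lambda_0^{\beta-1}$. This gain lets us solve for the unknown regularity. To state the result, define

$$
\omega_\beta(u)=\begin{cases}u^\beta,&1<\beta<2,\\ u^2\log(e+1/u),&\beta=2,\\ u^2+u^\beta,&\beta>2,\end{cases}
\qquad \varrho=(W/G)^{1/\beta}.
$$

**Theorem 1.** *Let Assumptions 1–3 hold. For all $\theta,w\in\mathbb R^d$, with $h=\|w\|>0$,*

$$
|\Delta_w^rJ(\theta)|\le CH\big(G\tau^{\beta-1}h^\beta+\zeta\big),\tag{3}
$$

$$
\big|J(\theta+w)-J(\theta)-L_\theta(\theta+w)\big|\le CH\left(\frac W\tau\,\omega_\beta\!\Big(\frac{\tau h}{\varrho}\Big)+\zeta\right).\tag{4}
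$$

No state, action or parameter dimension appears. The error $\zeta$ is multiplied by $H$ only, however unstable the dynamics are. After division by $H$, the bounds depend on the discount only through $G,W,\zeta$ and $\tau$. When these stay bounded as $\gamma\to1$, (3) passes to any pointwise limit of $(1-\gamma)J$.

Two consequences follow. The first is a gradient theorem that needs no transition density.

**Corollary 1.** *Let Assumption 1 hold. Suppose the actor objectives have uniformly bounded gradients with a common modulus of continuity. Then $J$ is differentiable, and $\nabla J(\theta)=\nabla L_\theta(\theta)$.*

Assumption 2 with $\zeta=0$ implies this hypothesis, by the standard embedding of Hölder–Zygmund spaces [16]. Whenever the chain rule can be applied under the integral, the conclusion is the formula of [5],

$$
\nabla J(\theta)=\int\nabla_\theta\pi_\theta(s)\,\nabla_aQ^\theta(s,\pi_\theta(s))\,d\rho^\theta(s).\tag{5}
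$$

The second consequence is the trust-region bound without a parameterization.

**Corollary 2.** *Let Assumption 1 hold, and let $\pi,\pi'$ be deterministic policies with $0<D=\sup_s\|\pi'(s)-\pi(s)\|<\infty$. Suppose $Q^{\tilde\pi}(s,\cdot)$ has a $G$-Lipschitz gradient for every $s$ and every $\tilde\pi$ on the line through $\pi$ and $\pi'$. Then*

$$
\left|J(\pi')-J(\pi)-\int\big[Q^\pi(s,\pi'(s))-V^\pi(s)\big]d\rho^\pi(s)\right|
\le CGH^2D^2\log\Big(e+\frac{\sqrt{\mathcal Q/G}}{HD}\Big).
$$

Up to the logarithm, this has the form of the bound in [3], with Euclidean distance between actions in place of total variation. All proofs are given in the supplementary material.

## 4 Convergence Analysis

We first consider an actor that follows a learned critic $\hat Q$, as in [6]. At the current parameter $\theta$, set

$$
\hat L(\vartheta)=\int\big[\hat Q(s,\pi_\vartheta(s))-\hat Q(s,\pi_\theta(s))\big]d\rho^\theta(s),\qquad \hat g=\nabla\hat L(\theta).
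$$

**Corollary 3.** *Let Assumptions 1–3 hold with $\beta=2$ and $\zeta>0$, and let $\nabla\hat L$ be $HG$-Lipschitz. Put $\Gamma=CGH\tau\log(e+\sqrt{W/\zeta})$ for a sufficiently large $C$. At every $\vartheta$ with $|\hat L(\vartheta)-L_\theta(\vartheta)|\le H\zeta$,*

$$
|J(\vartheta)-J(\theta)-\langle\hat g,\vartheta-\theta\rangle|\le\Gamma\|\vartheta-\theta\|^2+CH\zeta .
$$

*In particular, if the critic has this accuracy at $\vartheta=\theta+\hat g/(2\Gamma)$, then*

$$
J(\vartheta)\ge J(\theta)+\|\hat g\|^2/(4\Gamma)-CH\zeta .
$$

Unlike the compatibility results of [5, 14], this makes no comparison with a true gradient, which need not exist when $\zeta>0$. A large $\hat g$ guarantees improvement. A small $\hat g$ bounds the improvement available nearby, wherever the critic is accurate.

We next turn to ZDPG, which uses no critic. Because it perturbs actions, we extend the actor objective by an action offset $b\in\mathbb R^p$.

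**Assumption 4 (Smoothness under Action Offsets).** For every $\nu\in\mathcal D$ and $\theta$, the function

$$
\ell_{\nu,\theta}(\vartheta,b)=\mathbb E_{s\sim\nu}Q^\theta(s,\pi_\vartheta(s)+b)
$$

has a $G$-Lipschitz gradient in $(\vartheta,b)$. The map $\vartheta\mapsto\pi_\vartheta(s)$ is $B_\Theta$-Lipschitz for every $s$, and differentiable at $\theta$ for $\nu$-almost every $s$.

Suppose, as in [1], that $Q^\theta(s,\cdot)$ is $L_Q$-Lipschitz with $G_Q$-Lipschitz gradient. If the policy Jacobian is bounded by $B_\Theta$ and is $M$-Lipschitz, then Assumption 4 holds with $G=(1+B_\Theta^2)G_Q+L_QM$.

We use ZDPG [1] with one rollout pair. We draw its two random horizons independently, as the proof of unbiasedness requires.

**Algorithm 1 (ZDPG).** Given $\theta_0$, a smoothing parameter $\mu$ and a stepsize $\alpha$, repeat for $t=0,\dots,T-1$:

1. Draw $N_1,N_2$ with $\Pr(N_i=k)=(1-\gamma)\gamma^k$ for $k\ge0$, and $\mathbf u\sim\mathcal N(0,I_p)$, all independently.
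2. Run $\pi_{\theta_t}$ for $N_1$ steps from $\rho^0$, reaching a state $s$.
3. From $s$, run two rollouts with first actions $\pi_{\theta_t}(s)+\mu\mathbf u$ and $\pi_{\theta_t}(s)$, following $\pi_{\theta_t}$ afterwards. Let $\hat Q^+$ and $\hat Q^-$ be the sums of their first $N_2+1$ rewards.
4. Set $g_t=H\,\nabla_\theta\pi_{\theta_t}(s)\,\mathbf u\,(\hat Q^+-\hat Q^-)/\mu$ and $\theta_{t+1}=\theta_t+\alpha g_t$.

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold, and let $\epsilon>0$. With $\mu^2=\epsilon/(3pH^2G^2)$ and the stepsize given by (10) below, Algorithm 1 satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla J(\theta_t)\|^2\le\epsilon
\qquad\text{for}\qquad
T=\tilde{\mathcal O}\Big(\frac{p^2B_\Theta^2G^3\mathcal Q^3H^5\tau}{\epsilon^3}\Big).
$$

The corresponding rate in [1] is $\mathcal O(\epsilon^{-4})$. The better exponent comes from the standard treatment of gradient bias [19]. What is new is that neither smoothness of $J$ nor any pointwise regularity of $Q$ is assumed.

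## 5 Examples and Sharpness

### 5.1 Problem Setting: Chaotic Dynamics with Discontinuous Rewards

Let $\mathcal S=\mathbb R^q/\mathbb Z^q$, let $\rho^0$ be uniform, and let the reward be any bounded Borel function of the state. The dynamics are deterministic, $s'=F(s,a)$. Write $\mathcal T(s,\vartheta,b)=F(s,\pi_\vartheta(s)+b)$.

**Proposition 1.** *Suppose that $\mathcal T$ is $C^3$ with bounded derivatives of orders one to three, that $\|(D_s\mathcal T)^{-1}\|\le1/2$, and that the policy Jacobian exists and is bounded. Then Assumptions 3 and 4 hold with $\tau\le c'$ and $G\le c'\mathcal Q$, where $c'$ depends only on $q$ and the derivative bounds.*

For example, take $F(s,a)=3s+a$, $R(s)=\cos2\pi s$ and $\pi_\theta(s)=\sin\theta\,\sin(2\pi s)/(2\pi)$. Then

$$
V^0(s)=\sum_{t\ge0}\gamma^t\cos(2\pi3^ts).
$$

For $\gamma\ge1/3$ this Weierstrass function is nowhere differentiable [21], and hence so is $Q^0(s,\cdot)$. Formula (5) has no meaning at this policy, yet Theorem 2 applies. Differentiability of averages for expanding maps is classical [20]. The point of the example is that ZDPG estimates this derivative and converges with it.

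### 5.2 Sharpness Results

**Theorem 3.** *In (a) and (b), let $p=d=1$ and $\pi_\theta\equiv\theta$.*

*(a) For every $\beta>1$ and integer $2\le n\le H$, there is an MDP with compact state space satisfying Assumptions 1–3 with $\tau=n$, $\zeta=0$, and $G,W$ depending only on $\beta$, such that*

$$
|J(h)-J(0)-L_0(h)|\ge\frac{H}{C\tau}\,\omega_\beta(\tau h)\qquad\text{for }0<h\le\frac1{4\tau}.
$$

*The bound (3) is also attained up to a constant. For $\beta=2$, every $Q^\theta(s,\cdot)$ is uniformly Lipschitz with uniformly Lipschitz gradient, but $\nabla J$ is not Lipschitz.*

*(b) For every bounded $1$-Lipschitz $\psi$, there is a deterministic MDP in which every $Q^\theta(s,\cdot)$ is $1$-Lipschitz, is constant at every state that $\pi_\theta$ visits, and yet*

$$
J(\theta)=\frac{\gamma^2}{1-\gamma^3}\,\psi(\theta).
$$

*Moreover, for $\gamma\ge1/2$, the term $H\zeta$ in (4) cannot be improved.*

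*(c) For every $d$, there is a family of MDPs with $p=U_R=B_\Theta=1$ and $1$-Lipschitz $\nabla J$ with the following property. Any algorithm that uses at most $d/2$ rollouts has $\mathbb E\|\nabla J(\hat\theta)\|^2\ge1/4$ on some member, where $\hat\theta$ is its output.*

In (b) with $\psi=\sin$, both sides of (5) exist and are smooth. The right side is identically zero and the left side is not. So neither Lipschitz continuity at all states nor smoothness at on-policy states can replace Assumption 2.

Part (c) shows that smoothness of $J$ alone cannot give a rate independent of $d$.

## 6 Conclusions and Future Work

We have shown that regularity under a single deviation is enough for a gradient theorem and a sharp trust-region bound for deterministic policies, whatever the dynamics. The guarantees are local, and Assumption 2 is informative only when $G$ and $\zeta$ are moderate. Estimating these quantities for mechanical systems with contacts, analytically or from data, is a natural next step.

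# Supplementary Material

## A Proof of Lemma 1

Let $R_\nu(\theta)=\mathbb E_{s\sim\nu}R(s,\pi_\theta(s))$. The Bellman equation gives

$$
\ell_{\nu,\vartheta}(\theta)=R_\nu(\theta)+\gamma J_{\nu P_\theta}(\vartheta),\qquad \ell_{\nu,\vartheta}(\vartheta)=J_\nu(\vartheta).\tag{6}
$$

The $t$-th summand in the lemma is therefore

$$
\gamma^tJ_{\nu_t}(\vartheta)-\gamma^{t+1}J_{\nu_{t+1}}(\vartheta)-\gamma^tR_{\nu_t}(\theta).
$$

Since values are bounded, the first two terms telescope to $J_\nu(\vartheta)$. The last terms sum to $-J_\nu(\theta)$. $\square$

## B Proof of Lemma 2

All function norms in this section are supremum norms.

**Smoothing operators.** Fix an even real Schwartz function $\varphi$ with $\int\varphi=1$ and Fourier transform supported in $[-1,1]$. For bounded Borel $v:\mathbb R\to\mathbb R$ and $\delta>0$, define the Jackson-type operator

$$
S_\delta v(x)=\sum_{k=1}^r(-1)^{k+1}\binom rk\int v(x+k\delta z)\varphi(z)\,dz .
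$$

It commutes with translations, satisfies $\|S_\delta v\|\le C\|v\|$, and obeys the pointwise identity

$$
v-S_\delta v=(-1)^r\int\Delta_{\delta z}^rv\;\varphi(z)\,dz .\tag{7}
$$

The function $S_\delta v$ is smooth, with spectrum in $[-1/\delta,1/\delta]$. Bernstein's inequality says that any bounded smooth $u$ with such a spectrum satisfies $\|u'\|\le C\|u\|/\delta$. To see this, write $u$ as its convolution with a rescaled Schwartz kernel whose transform equals one on that interval. Superscripts on $S$ will indicate the variable on which it acts.

**Decomposition.** Set

$$
f_j=S^x_{\lambda_j/A}S^y_{\lambda_j/B}f,\qquad u_j=f_j-f_{j+1},\qquad v=f-f_0 .
$$

Since $\zeta\le\lambda_0^\beta\le\lambda_j^\beta$, the hypotheses and (7) give $\|f-f_j\|\le C\lambda_j^\beta$. Also $\|f_j\|\le CW$. With $m_j=\min\{\lambda_j^\beta,W\}$, Bernstein's inequality in each variable yields

$$
\|\partial_x^k\partial_y^lu_j\|\le Cm_j(A/\lambda_j)^k(B/\lambda_j)^l,\qquad k+l\le r+1 .\tag{8}
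$$

The same bound holds for $f_j$ with $W$ in place of $m_j$.

Define two linear functionals,

$$
\Phi(u)=\Delta_h^r\big[y\mapsto u(y,y)-u(0,y)\big](0),\qquad
\Psi(u)=u(h,h)-u(0,h)-u(h,0)+u(0,0).
$$

Because $f(0,\cdot)=0$, the left sides of (1) and (2) are $|\Phi(f)|$ and $|\Psi(f)|$. We evaluate both functionals on the decomposition $f=v+\sum_{j<n}u_j+f_n$.

**The smooth terms.** The $r$-th derivative of $u_j(y,y)-u_j(0,y)$ is

$$
\sum_{k=1}^r\binom rk\partial_x^k\partial_y^{r-k}u_j(y,y)+\big[\partial_y^ru_j(y,y)-\partial_y^ru_j(0,y)\big].
$$

By (8) and $A\le B$, the sum is at most $Cm_jAB^{r-1}\lambda_j^{-r}$ in absolute value. On $[0,rh]$, the bracket is at most $Chm_jAB^r\lambda_j^{-r-1}$. Since $Bh\le\lambda_j$, it obeys the same bound as the sum. Hence

$$
|\Phi(u_j)|\le Cm_j\,Ah\,(Bh)^{r-1}\lambda_j^{-r},\qquad
|\Psi(u_j)|\le h^2\|\partial_x\partial_yu_j\|\le Cm_jABh^2\lambda_j^{-2}.
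$$

Using $m_j\le\lambda_j^\beta$, $Bh\le\lambda_0$ and $r>\beta$, we get $\sum_j|\Phi(u_j)|\le CAh\lambda_0^{\beta-1}$. The bounds on $\Psi(u_j)$ sum to the last term of (2). The same estimates show that $\Phi(f_n)$ and $\Psi(f_n)$ tend to zero as $n\to\infty$.

**The rough term.** We have $\|v\|\le C\lambda_0^\beta$ and $\|\Delta_{(t,0)}^rv\|\le C(|At|^\beta+\zeta)$. We now follow the proof of Marchaud's inequality. Choose the integer $N\ge0$ with $\lambda_0\le2^NAh<2\lambda_0$, and write

$$
v=(v-S_h^xv)+\sum_{i=0}^{N-1}\big(S^x_{2^ih}-S^x_{2^{i+1}h}\big)v+S^x_{2^Nh}v .
$$

By (7), the first term has norm at most $C((Ah)^\beta+\zeta)$. By (7) and Bernstein's inequality, the $i$-th summand has $x$-derivative at most $C((2^iAh)^\beta+\zeta)/(2^ih)$. The last term has $x$-derivative at most $CA\lambda_0^{\beta-1}$. Thus, for $|x|\le rh$ and all $y$,

$$
|v(x,y)-v(0,y)|\le C\zeta+CAh\sum_{i=0}^N(2^iAh)^{\beta-1}\le C\big(\zeta+Ah\lambda_0^{\beta-1}\big).
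$$

The last step uses $\beta>1$. Both $\Phi(v)$ and $\Psi(v)$ are fixed finite combinations of such differences, so (1) and (2) follow. $\square$

## C Proof of Theorem 1

**A finite starting constant.** Put $A=G^{1/\beta}$ and fix any $\eta>\tau\zeta$. Let

$$
\Omega(t)=\sup\big|\Delta_{tv}^r(J_\nu-J_{\nu'})(\theta)\big|,
$$

where the supremum runs over $\nu,\nu'\in\mathcal D$, $\theta\in\mathbb R^d$ and unit vectors $v$. The function $\Omega$ is even, vanishes at zero, and is at most $2^{r+1}\mathcal Q$. Since $\eta>0$,

$$
K=\max\Big\{1,\ \sup_{t>0}\frac{\Omega(t)}{(\tau At)^\beta+\eta}\Big\}
$$

is finite. No regularity of $J$ has been used. We will show that $K\le C$.

**Application of Lemma 2.** Fix $\theta$, a unit vector $v$ and $h>0$. For $\nu\in\mathcal D$, define

$$
f_\nu(x,y)=\ell_{\nu,\theta+yv}(\theta+xv)-\ell_{\nu,\theta+yv}(\theta),\qquad g_\nu(y)=f_\nu(y,y).
$$

Then $f_\nu$ is Borel, $|f_\nu|\le W$ and $f_\nu(0,\cdot)=0$. Assumption 2 gives $|\Delta^r_{(t,0)}f_\nu|\le|At|^\beta+\zeta$. By (6),

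$$
f_\nu(x,y)=R_\nu(\theta+xv)-R_\nu(\theta)+\gamma\big(J_{\nu P_{\theta+xv}}-J_{\nu P_\theta}\big)(\theta+yv).
$$

Both laws in the last term belong to $\mathcal D$, and the reward terms do not depend on $y$. Therefore

$$
|\Delta_{(0,t)}^rf_\nu|\le\Omega(t)\le K\big(|\tau At|^\beta+\eta\big).
$$

Set $\lambda=\tau Ah$ and $m=(\lambda^\beta+\eta)^{1/\beta}$. The hypotheses of Lemma 2 hold with $B=K^{1/\beta}\tau A$ and $\lambda_0=K^{1/\beta}m$. Since $\zeta\le m^\beta/\tau$ and $Ah\le m/\tau$,

$$
|\Delta_h^rg_\nu(0)|\le C\big(\zeta+Ah\lambda_0^{\beta-1}\big)\le CK^{1-1/\beta}\,m^\beta/\tau .\tag{9}
$$

**Closing the estimate.** Lemma 1 reads

$$
J_\nu(\theta+yv)-J_\nu(\theta)=\sum_{t\ge0}\gamma^tg_{\nu P_\theta^t}(y).
$$

The function $g_\nu$ is linear in $\nu$. By Assumption 3, $g_{\nu P_\theta^t}-g_{\nu'P_\theta^t}=c\,(g_{\tilde\nu}-g_{\tilde\nu'})$ with $0\le c\le c_t$ and $\tilde\nu,\tilde\nu'\in\mathcal D$. Applying (9) to each term gives

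$$
\big|\Delta_{hv}^r(J_\nu-J_{\nu'})(\theta)\big|\le 2\sum_t\gamma^tc_t\cdot CK^{1-1/\beta}m^\beta/\tau\le CK^{1-1/\beta}\big((\tau Ah)^\beta+\eta\big).
$$

Taking suprema yields $K\le\max\{1,CK^{1-1/\beta}\}$. As $K$ is finite, it is bounded by a constant that depends only on $\beta$.

**Proof of (3).** Apply Lemma 1 with $\nu=\rho^0$ and sum (9) with weights $\gamma^t$. This gives

$$
|\Delta_{hv}^rJ(\theta)|\le CHm^\beta/\tau=CH\big(G\tau^{\beta-1}h^\beta+\eta/\tau\big).
$$

Now let $\eta\downarrow\tau\zeta$.

**Proof of (4).** With $\nu_t=\rho^0P_\theta^t$, Lemma 1 and the definition of $L_\theta$ give

$$
J(\theta+hv)-J(\theta)-L_\theta(\theta+hv)=\sum_t\gamma^t\big[f_{\nu_t}(h,h)-f_{\nu_t}(h,0)\big].
$$

We have $ABh^2\le C\lambda^2/\tau$. By (2) and (9), the right side is at most

$$
\frac{CH}\tau\big(\eta+\lambda^\beta+\lambda^2\Sigma\big)
$$

in absolute value, where $\Sigma=\sum_j\min\{\lambda_j^\beta,W\}\lambda_j^{-2}$. Recall that $\lambda_0\ge\lambda$. Summing the geometric series on each side of $\lambda_j=W^{1/\beta}$, we find

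$$
\Sigma\le C\cdot\begin{cases}\lambda^{\beta-2},&\beta<2,\\ \log(e+\sqrt W/\lambda),&\beta=2,\\ W^{1-2/\beta},&\beta>2.\end{cases}
$$

In every case $\lambda^\beta+\lambda^2\Sigma\le CW\omega_\beta(\lambda/W^{1/\beta})$. Since $\lambda/W^{1/\beta}=\tau h/\varrho$, letting $\eta\downarrow\tau\zeta$ proves (4). $\square$

## D Proofs of Corollaries 1–3

**Corollary 1.** Let $\Lambda>0$ bound the gradients, and let $\chi$ be their common nondecreasing modulus of continuity. Then

$$
|\Delta_w^2\ell_{\nu,\theta}|\le\|w\|\min\{\chi(\|w\|),2\Lambda\}.
$$

For any $\delta>0$, consider separately $\|w\|\le\delta$ and $\|w\|>\delta$. This shows that Assumption 2 holds with $\beta=3/2$, $G=2\Lambda\delta^{-1/2}$ and $\zeta=\delta\chi(\delta)$. Apply (4) with $\tau=H$ and $\delta=Mh$ to get

$$
\frac{|J(\theta+w)-J(\theta)-L_\theta(\theta+w)|}{h}\le CH\big(M\chi(Mh)+\Lambda\sqrt{H/M}\big).
$$

Let $h\to0$ and then $M\to\infty$. The surrogate error is thus $o(h)$. The function $L_\theta$ is differentiable by dominated convergence and vanishes at $\theta$, which proves the claim.

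**Corollary 2.** Use the family $\pi_x=\pi+x(\pi'-\pi)/D$, with $\mathcal D$ the set of all laws. Its actor objectives have $G$-Lipschitz derivatives, so their third differences are at most $2Gt^2$. Apply (4) with $\beta=2$, $\zeta=0$, $\tau=H$, $W=2\mathcal Q$ and $h=D$.

**Corollary 3.** Let $h=\|\vartheta-\theta\|>0$ and $z=G\tau h^2$. Since $\tau\ge1$,

$$
\frac W\tau\,\omega_2(\tau h/\varrho)\le z\log\big(e+\sqrt{W/z}\big)\le z\log\big(e+\sqrt{W/\zeta}\big)+\zeta .
$$

The last step is immediate if $z\ge\zeta$, and otherwise follows from $\frac z2\log(\zeta/z)\le\zeta$. Now combine (4), the assumed accuracy of $\hat L$, and

$$
|\hat L(\vartheta)-\langle\hat g,\vartheta-\theta\rangle|\le HGh^2/2 .
$$

This proves the first claim. Substituting $\vartheta-\theta=\hat g/(2\Gamma)$ proves the second. $\square$

## E Proof of Theorem 2

**An ascent inequality.** Assumption 4 implies Assumption 2 with $\beta=2$, constant $2G$ and $\zeta=0$. Take $W=2\mathcal Q$, so that $\varrho=\sqrt{\mathcal Q/G}$. The gradient of $L_\theta$ is $HG$-Lipschitz. Hence (4) shows that $\nabla J(\theta)=\nabla L_\theta(\theta)$ and that, for an absolute constant $C_1$,

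$$
J(\theta+w)\ge J(\theta)+\langle\nabla J(\theta),w\rangle-C_1GH\tau\,\|w\|^2\log(e+\varrho/\|w\|).
$$

**Bias.** Let $Q_\mu^\theta(s,a)=\mathbb E\,Q^\theta(s,a+\mu\mathbf u)$. For bounded Borel $Q^\theta$, this is continuously differentiable in $a$, with bounded gradient $\mathbb E[Q^\theta(s,a+\mu\mathbf u)\mathbf u]/\mu$. Differentiate the identity

$$
\mathbb E_{s\sim\nu}Q_\mu^\theta(s,\pi_\vartheta(s))=\mathbb E_{\mathbf u}\,\ell_{\nu,\theta}(\vartheta,\mu\mathbf u)
$$

at $\vartheta=\theta$. Dominated convergence gives

$$
\mathbb E_{s\sim\nu}\big[\nabla_\theta\pi_\theta(s)\nabla_aQ_\mu^\theta(s,\pi_\theta(s))\big]=\mathbb E_{\mathbf u}\nabla_\vartheta\ell_{\nu,\theta}(\theta,\mu\mathbf u).
$$

By Assumption 4, the right side is within $G\mu\sqrt p$ of $\nabla_\vartheta\ell_{\nu,\theta}(\theta,0)$.

In Algorithm 1, the sampled state has law $\rho^{\theta_t}/H$. Since $\Pr(N_2\ge k)=\gamma^k$ and $N_2$ is independent of $(s,\mathbf u)$, both rollout sums are unbiased for their $Q$-values. Summing over the laws $\rho^0P_{\theta_t}^k$ with weights $\gamma^k$, we obtain

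$$
\big\|\mathbb E[g_t\mid\theta_t]-\nabla J(\theta_t)\big\|^2\le H^2G^2\mu^2p=\epsilon/3 .
$$

**Second moment.** We have $|\hat Q^+-\hat Q^-|\le2U_R(N_2+1)$ and $\mathbb E(N_2+1)^2\le2H^2$. Thus

$$
\mathbb E\big[\|g_t\|^2\mid\theta_t\big]\le\sigma^2:=\frac{8pB_\Theta^2H^2\mathcal Q^2}{\mu^2}=\frac{24p^2B_\Theta^2G^2\mathcal Q^2H^4}{\epsilon}.
$$

**Summation.** The function $h^2\log(e+\varrho/h)$ increases with $h$, while its logarithmic factor decreases. It is therefore at most $(h^2+\alpha^2\sigma^2)\mathcal L$, where $\mathcal L=\log(e+\varrho/(\alpha\sigma))$.

Apply the ascent inequality with $w=\alpha g_t$, use $\langle x,y\rangle\ge\frac12\|x\|^2-\frac12\|x-y\|^2$, and sum over $t$. Since $|J|\le\mathcal Q$,

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{4\mathcal Q}{\alpha T}+\frac\epsilon3+4C_1GH\tau\sigma^2\alpha\mathcal L .
$$

The product $\alpha\mathcal L$ increases continuously from $0$ to $\infty$ with $\alpha$. Choose $\alpha$ to be the unique solution of

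$$
12C_1GH\tau\sigma^2\,\alpha\log\big(e+\varrho/(\alpha\sigma)\big)=\epsilon .\tag{10}
$$

Then $1/\alpha=\tilde{\mathcal O}(GH\tau\sigma^2/\epsilon)$, and $T=\lceil12\mathcal Q/(\alpha\epsilon)\rceil$ suffices. $\square$

## F Proof of Proposition 1

We use the standard invariant-cone argument for expanding maps. For fixed $(\vartheta,b)$, the map $\mathcal T$ is a covering of the torus. It sends a density $\nu$ to

$$
\nu^+(y)=\sum_\xi\nu(\xi(y))\,|\det D_y\xi(y)|,
$$

where the sum is over its local inverse branches $\xi$.

We have $\|D_y\xi\|\le1/2$. By the implicit function theorem, $\xi$ and $\log|\det D_y\xi|$ have bounded first and second derivatives in $(y,\vartheta,b)$.

Let $\mathcal D$ consist of the positive $C^2$ probability densities with $\|\nabla\nu\|\le K_1\nu$ and $\|\nabla^2\nu\|\le K_2\nu$. Differentiating each summand gives a constant $c$, depending only on $q$ and the derivative bounds, such that

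$$
\|\nabla_y\nu^+\|\le\Big(\frac{K_1}2+c\Big)\nu^+,\qquad
\|\nabla_y^2\nu^+\|\le\Big(\frac{K_2}4+c(1+K_1)\Big)\nu^+,
$$

$$
\|\nabla_{(\vartheta,b)}^2\nu^+\|\le c(1+K_1+K_2)\,\nu^+ .
$$

Choose $K_1=4c$ and $K_2=2c(1+K_1)$. The first two coefficients become $3K_1/4$ and $3K_2/4$. Hence $\mathcal D$ is invariant, and it contains the uniform density.

The actor objective equals $\int R\,\nu+\gamma\int V^\theta\nu^+$. Its Hessian in $(\vartheta,b)$ therefore has norm at most $c(1+K_1+K_2)\mathcal Q$. This proves Assumption 4.

Finally, $\log\nu^+$ is $K_1$-Lipschitz and $\int\nu^+=1$, so $\nu^+\ge4\kappa$ with $\kappa=e^{-K_1\sqrt q}/4$. It follows that $\nu^+-\kappa\ge\frac34\nu^+$, and so $(\nu^+-\kappa)/(1-\kappa)\in\mathcal D$. Each step thus maps a difference of members of $\mathcal D$ to $1-\kappa$ times another such difference. Assumption 3 holds with $c_t=(1-\kappa)^t$ and $\tau=1/\kappa$. $\square$

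## G Proof of Theorem 3

**Part (a).** Let $\chi$ be a smooth cutoff supported in the unit disc and equal to one on the disc of radius $1/2$. Define $\phi(0,0)=0$ and

$$
\phi(x,y)=\chi(x,y)\,xy\cdot\begin{cases}(x^2+y^2)^{\beta/2-1},&\beta<2,\\ \log(x^2+y^2),&\beta=2,\\ 1,&\beta>2.\end{cases}
$$

Extend $\phi$ with period $4$ in each variable. Its $r$-th differences in either single variable are at most $C|t|^\beta$:

- For $\beta<2$, it is homogeneous of degree $\beta$ near the origin and smooth elsewhere, so its gradient is $(\beta-1)$-Hölder.
- For $\beta=2$, the derivative $\partial_x^2[xy\log(x^2+y^2)]=6xy/(x^2+y^2)-4x^3y/(x^2+y^2)^2$ is bounded, and the same holds in $y$.
- For $\beta>2$, it is smooth and periodic.

Also, $\phi$ vanishes on both axes, and $|\phi(u,u)|\ge\omega_\beta(u)/C$ for $0<u\le1/4$.

The states are triples $(k,x,y)$ with $k\in\{0,\dots,2n+1\}$ and $x,y\in\mathbb R/4\mathbb Z$. The initial state is $(0,0,0)$. The reward is $\phi(x,y)$ when $k=2n$ and zero otherwise. Each transition resets to the initial state with probability $1/n$. Otherwise:

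- the action is added to $x$ if $k<n$, and to $y$ if $n\le k<2n$;
- the counter becomes $\min\{k+1,2n+1\}$.

Let $\mathcal D$ contain all laws. The resets give Assumption 3 with $c_t=(1-1/n)^t$ and $\tau=n$.

Let $\bar Q^\theta$ be the $Q$-function of the system without resets and with discount $\bar\gamma=\gamma(1-1/n)$. Substitution in the Bellman equation shows that

$$
Q^\theta=\bar Q^\theta+\frac{\gamma}{n(1-\bar\gamma)}J(\theta).
$$

Each $\bar Q^\theta(s,\cdot)$ is either constant, or a translate of a one-variable section of $\phi$ multiplied by a factor in $[0,1]$. Thus Assumption 2 holds with $\zeta=0$ and with $G,W$ depending only on $\beta$. For $\beta=2$, these sections are uniformly Lipschitz with uniformly Lipschitz derivatives.

Evaluating the last display at the initial state and the action $\theta$ gives

$$
J(\theta)=H(1-\bar\gamma)\,\bar\gamma^{2n}\,\phi(n\theta,n\theta).
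$$

Here $1-\bar\gamma\ge1/n$. Since $2\le n\le H$, we also have $\bar\gamma^{2n}\ge(1-1/n)^{4n}\ge4^{-4}$.

Under $\pi_0$ both accumulators stay at zero, and a single deviation changes at most one of them. As $\phi$ vanishes on the axes, $L_0\equiv0$ and $J(0)=0$. The stated lower bound follows.

The function $u\mapsto\phi(u,u)$ is continuous and is not a polynomial, so one of its $r$-th differences is nonzero. Rescaling that difference by $1/n$ shows that (3) is attained. For $\beta=2$, we have $J(0)=J'(0)=0$ while $|J(h)|/h^2\to\infty$ as $h\to0$. Hence $J'$ is not Lipschitz.

**Part (b).** The system runs in rounds of three steps. The state is the list of actions already taken in the current round. The third step pays $\psi(\operatorname{med}(a_0,a_1,a_2))$, where $\operatorname{med}$ is the median, and then clears the list. The other steps pay nothing. Thus $J(\theta)=\gamma^2\psi(\theta)/(1-\gamma^3)$.

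Up to terms independent of $a$, the $Q$-functions at the three stages are

$$
\gamma^2\psi(\operatorname{med}(a,\theta,\theta)),\qquad
\gamma\,\psi(\operatorname{med}(a_0,a,\theta)),\qquad
\psi(\operatorname{med}(a_0,a_1,a)).
$$

Each is $1$-Lipschitz in $a$. At a state visited by $\pi_\theta$, two arguments of the median equal $\theta$, so the function is constant in $a$. In particular, $L_\theta\equiv0$.

For the last claim, fix $h>0$ and use the same construction with $\psi(x)=2^{-r}\zeta\sin(x/h)$. Assumption 2 then holds with this $\zeta$ and every $G>0$. For $\gamma\ge1/2$,

$$
|J(h)-J(0)-L_0(h)|=\frac{\gamma^2}{1-\gamma^3}\,2^{-r}\zeta\sin1\ge H\zeta/C .
$$

The first term of (4) vanishes as $G\to0$, so the second is necessary.

**Part (c).** Let the initial state be uniform on $\{1,\dots,d\}$, with $\pi_\theta(s)=\theta_s$ and $R(s,a)=\sin(\sqrt d\,a+z_s)$. After one step, the system enters an absorbing state with zero reward. Then

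$$
J(\theta)=\frac1d\sum_{s}\sin(\sqrt d\,\theta_s+z_s),\qquad
\|\nabla J(\theta)\|^2=\frac1d\sum_s\cos^2(\sqrt d\,\theta_s+z_s),
$$

and $\|\nabla^2J\|\le1$.

Draw the phases $z_s$ independently and uniformly from $[0,2\pi)$. Each rollout depends on at most one phase, even if the algorithm chooses the starting state. After at most $d/2$ rollouts, at least $d/2$ phases remain uniform conditionally on the observations and the output. Each of them contributes $1/(2d)$ to $\mathbb E\|\nabla J(\hat\theta)\|^2$. The average over phases is therefore at least $1/4$, and some choice of phases achieves at least this value. $\square$
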